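# SAGA and the Exact Pass Complexity of Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGA converges linearly on sparse regression problems, faster when the signal is sparser, and it has been seen to become sublinear when the signal is dense. We determine how much of this behavior is unavoidable. For least squares with a Gaussian design and a separable convex regularizer, we compute exactly, in the proportional limit, the smallest distance to the minimizer reachable in $k$ sequential passes by *any* algorithm with $o(np)$ bits of memory. A table method with nearly linear memory attains it. For the Lasso, the optimal linear rate depends only on the ratio of the support size of the solution to the sample size, and SAGA with uniform sampling achieves less than half of the optimal exponent. For basis pursuit, the optimal rate changes from linear to order $k^{-2}$ at the Donoho–Tanner curve.

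## 1 Introduction

Given samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, collected in $X$ and $y$, we wish to compute a solution $\hat\theta$ of one of two problems.

- Regularized least squares, with a convex $\psi$ and $\lambda>0$:
$$\text{Minimize: }\ G(\theta)=\sum_{i=1}^n\tfrac12(y_i-x_i^T\theta)^2+\lambda\sum_{j=1}^p\psi(\theta_j).\tag{1}$$
- Basis pursuit, which we regard as the case $\psi=|\cdot|$, $\lambda=0$:
$$\text{Minimize: }\ \|\theta\|_1\quad\text{subject to } X\theta=y.\tag{2}$$

SAGA (Defazio et al., 2014a) is a standard method for (1). Qu, Li and Xu (2017) showed that under restricted strong convexity (RSC) it converges linearly up to a statistical tolerance, even when $p>n$. Their rate improves with sparsity. They also point out that convergence becomes sublinear once the signal is dense enough. An upper bound cannot decide whether these effects are intrinsic, or how far SAGA is from the best method.

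Lower bounds on the number of incremental gradients cannot decide this either. A gradient of the $i$th loss is a multiple of $x_i$, so a few passes disclose the whole problem. What prevents SAGA from exploiting this is its memory of $O(n+p)$ numbers. We therefore allow *arbitrary computation* and require only that the memory be $o(np)$ bits.

We prove that the optimal mean squared distance to $\hat\theta$ after $k$ sequential passes is $a^2x(k)$, where
$$x(k)=\phi\Big(\int_{k-1}^k x(s)\,ds\Big)\ \ (k\ge0),\qquad x(k)=1\ \ (k<0).\tag{3}$$
The constant $a$ and the function $\phi$ are explicit. Let $m=\phi'(0)$, and for $0<m<1$ let $\varrho>0$ solve $m(e^\varrho-1)=\varrho$. Three models illustrate the result.

1. Ordinary least squares: $m=p/n$, and the optimal error is of order $e^{-\varrho k}$.
2. Lasso: the same holds with $m=\|\hat\theta\|_0/n$, for sparse and dense signals alike.
3. Basis pursuit beyond the Donoho–Tanner curve: $m=1$, and the optimal error is asymptotic to an explicit multiple of $k^{-2}$.

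In the first two models the error of SAGA is at least of order $e^{-(1-m)k}$, whatever its constant step size, and $1-m<\varrho/2$.

### 1.1 Related work

Agarwal et al. (2012) and Roulet et al. (2020) connect statistical conditions to upper bounds on convergence rates. The finite sum lower bounds of Agarwal and Bottou (2015) and Woodworth and Srebro (2016) use worst-case components. For quadratic problems, Braverman et al. (2020) and Dereziński et al. (2026) bound the number of matrix-vector products, and Pedregosa and Scieur (2020) find the best gradient span method on random instances. The multi-round communication bounds of Arjevani and Shamir (2015) assume a span condition. Celentano et al. (2020) prove that approximate message passing (AMP) is the best first-order method for *estimating* the signal. All of these lower bounds restrict how the data may be processed.

With a restriction on memory alone, Dagan et al. (2019) treat a single pass. Sharan et al. (2019) bound the number of fresh samples, and OpenAI (2026) obtains the order $p\log(1/\epsilon)$ for fresh noiseless samples using posterior replicas. In our setting the samples are reread, so the memory is correlated with the next input. We know of no published result that determines the number of passes needed to approximate $\hat\theta$ with subquadratic memory, even for least squares.

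Our algorithm is AMP (Donoho et al., 2009) refreshed one block of rows at a time, with a table like that of Finito (Defazio et al., 2014b). Manoel et al. (2015) proposed a sequential form of AMP, and a twofold gain from serial schedules is known in decoding (Sharon et al., 2007). Gaussian conditioning and the function $\phi$ come from Bolthausen (2014) and Bayati and Montanari (2011, 2012). Our main new step, Lemma 6, replaces an arbitrary memory by $o(n)$ matrix-vector products. It is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and to the simulation argument of Impagliazzo and Rudich (1989).

## 2 Preliminaries

### 2.1 The statistical model

Let $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$. The entries of $X$ are independent $N(0,1/n)$, and $y=X\theta^*+\xi$ with independent noise $\xi\sim N(0,\varsigma^2I)$. The vector $\theta^*$ is deterministic. The empirical law of its entries converges, together with its second moment, to the law of a variable $\Theta$.

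In every dimension we write $\langle v,w\rangle=v^Tw/n$ and $\|v\|^2=\langle v,v\rangle$. The *error* of $\theta$ is $\|\theta-\hat\theta\|^2$, where $\hat\theta$ is any minimizer. "With high probability" means with probability tending to one.

### 2.2 Assumptions for the regularizer

Let $\psi$ be convex with $0\le\psi(t)\le C(1+t^2)$. Let $Z\sim N(0,1)$ be independent of $\Theta$. We assume that $a,\gamma>0$ solve the usual calibration equations, in which $\eta=\mathrm{prox}_{\gamma\psi}$:
$$a^2=\varsigma^2+\tfrac1\delta\,\mathbb E\big(\eta(\Theta+aZ)-\Theta\big)^2,\qquad \lambda=\gamma(1-\omega),\qquad \omega=\tfrac1\delta\,\mathbb E\,\eta'(\Theta+aZ).\tag{4}$$
We also assume one of the following.

- **(A)** $\lambda>0$ and $\varsigma>0$.
- **(B)** $\psi=|\cdot|$, $\delta<1$ and $\varepsilon:=\mathbb P(\Theta\ne0)>0$, with any $\lambda,\varsigma\ge0$.

In case (B), Lemma 8 shows that (4) is solvable unless $\lambda=\varsigma=0$ and $\delta\ge\delta_{DT}(\varepsilon)$. Here
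$$\delta_{DT}(\varepsilon)=\min_{\alpha\ge0}\big\{\varepsilon(1+\alpha^2)+(1-\varepsilon)\,\mathbb E(|Z|-\alpha)_+^2\big\}$$
is the Donoho–Tanner curve.

For $x\in[0,2]$, let $Z,Z'$ be standard normal with correlation $1-x$, independent of $\Theta$, and put
$$\phi(x)=\frac1{2\delta a^2}\,\mathbb E\big(\eta(\Theta+aZ)-\eta(\Theta+aZ')\big)^2.\tag{5}$$
Gaussian integration by parts and $0\le\eta'\le1$ give
$$\phi'(x)=\tfrac1\delta\,\mathbb E\,\eta'(\Theta+aZ)\,\eta'(\Theta+aZ')\in[0,m],\qquad m:=\phi'(0)\le\omega\le1.\tag{6}$$
Moreover $\phi(0)=0$ and $\phi(x)<x$ for $x>0$. Indeed, $m<1$ in case (A), and $\phi'<m$ on $(0,2)$ in case (B).

### 2.3 Algorithms with limited memory

Partition the rows into a fixed number $N\ge2$ of blocks. Block $b$ has $(\nu_b+o(1))n$ rows, with $\nu_b>0$.

A *block algorithm* has a free random seed and runs for a fixed number $T$ of steps. At each step it chooses a block, sees all of $(X_b,y_b)$, performs any computation, and appends $o(n^2)$ bits to its notes. Its choices and its final output are functions of the seed and the notes. The sequence of chosen blocks is the *schedule*.

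A *streaming algorithm* reads single rows in a fixed cyclic order and keeps $o(n^2)$ bits between rows. For every $N$ it is a block algorithm on $N$ consecutive blocks, whose notes are its memory states at the block boundaries.

Algorithms may depend on the distribution of the data, including $\theta^*$. This strengthens the lower bounds. We call an algorithm *blind* if it depends on that distribution only through $\delta$, $\varsigma$ and the law of $\Theta$.

### 2.4 Implementation of the optimal algorithm

> **Algorithm 1.** Keep a table $(r_b,s_b)_{b\le N}$. The current iterate is $\theta=\eta(\sum_b s_b)$. To *refresh* block $b$ at $\theta$, set
> $$r_b\leftarrow y_b-X_b\theta+\omega r_b,\qquad\text{then}\qquad s_b\leftarrow\nu_b\theta+X_b^Tr_b.$$

A refresh can be computed in one reading of the block, row by row. The *calibrated start* is $r_b=0$, $s_b=\nu_b\theta^*+a\sqrt{\nu_b}\,z_b$, with independent standard Gaussian vectors $z_b$. Only the start uses $\theta^*$, and we will also construct a blind start.

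## 3 Main result

### 3.1 The optimal error

Every schedule defines numbers $x_1,x_2,\dots$ as follows.

- Begin with $e_1=\dots=e_N=1$.
- If block $b$ is chosen at step $t$, let $x_t$ be the unique solution in $[0,1]$ of
$$x=\phi\Big(\nu_bx+\sum_{b'\ne b}\nu_{b'}e_{b'}\Big),\tag{7}$$
and replace $e_b$ by $x_t$.

The right side of (7) is a nondecreasing contraction in $x$. By induction every $e_b$ is at least $\phi(\sum_{b'}\nu_{b'}e_{b'})$, so the entries and $x_t$ never increase.

**Theorem 1.** *The output of every block algorithm satisfies*
$$\|\theta^T-\hat\theta\|^2\ge a^2x_T-o_P(1),$$
*where $x_T$ is computed from the schedule that the algorithm follows.*

**Theorem 2.** *Fix a schedule and $\epsilon>0$.*

*(a) Some block algorithm with this schedule and $O(n\log n)$ bits of notes has error at most $a^2x_T+\epsilon$ with high probability.*

*(b) Suppose that $\psi$ is zero or has a point of non-differentiability. Then some blind algorithm with $O(n\log n)$ bits, which makes $k_0$ preliminary passes and then follows the schedule, has error at most $2a^2x_T+\epsilon$ with high probability. The constant $k_0$ does not depend on the partition, the schedule or $\epsilon$.*

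We comment on these statements.

- One can read $e_b$ as the fraction of the optimal residual on block $b$ that is still unknown. It stays frozen until that block is read again.
- The notes may hold $o(n)$ vectors of bounded precision, or any nonlinear sketch of that size. This gives no advantage over a bounded number of vectors.
- If the blocks sit on $N$ machines that speak in turn, $a^2x_T$ is the exact optimum under unlimited local computation and $o(n^2)$ communication.
- For equal blocks the cyclic schedule is best. The entries were written at distinct times, so every schedule has $x_t\ge\phi(\frac1N\sum_{j=0}^{N-1}x_{t-j})$, with $x_t=1$ for $t\le0$. The cyclic schedule gives equality, and induction on $t$ completes the comparison.

Let $\mathcal E(k)$ be the infimum of the errors that streaming algorithms achieve with high probability in $k\ge1$ passes.

**Corollary 1.** *$\mathcal E(k)=a^2x(k)$, with $x$ given by (3). Under the hypothesis of Theorem 2(b), the infimum over blind algorithms lies between $a^2x(k)$ and $2a^2x(k-k_0)$ for $k>k_0$.*

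### 3.2 SAGA with uniform sampling

SAGA with step size $\mu$ and regularization weight $\lambda'\ge0$ starts from $\theta=0$ and $r=0$. Each step draws $i$ uniformly, computes $\rho=y_i-x_i^T\theta$, and sets
$$\theta\leftarrow\mathrm{prox}_{\mu\lambda'\psi/n}\big(\theta+\mu[(\rho-r_i)x_i+X^Tr/n]\big),\qquad r_i\leftarrow\rho.$$
We allow $\lambda'\ne\lambda$, so the next theorem also has content for problem (2).

**Theorem 3.** *Let $\psi$ be Lipschitz, and fix $\mu,k>0$ and $\lambda'$. After $kn$ steps the error of SAGA is at least $a^2\phi(v(k))-o_P(1)$, where*
$$v'=\phi(v)-v,\qquad v(0)=1.\tag{8}$$

### 3.3 Sparse linear regression

**Corollary 2 (Lasso and least squares).** *Consider either the Lasso with $\lambda>0$, for which $m=1-\lambda/\gamma$, or $\psi=0$ with $\delta>1$ and $\varsigma>0$, for which $m=1/\delta$. Then $\mathcal E(k)\asymp e^{-\varrho k}$. The least number of passes in which a streaming algorithm, blind or not, reaches error $\epsilon$ is*
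$$\varrho^{-1}\log(1/\epsilon)+O(1).$$
*SAGA needs at least $(1-m)^{-1}\log(1/\epsilon)-O(1)$ passes.*

- For the Lasso with $\varsigma>0$, $m$ is the limit of $\|\hat\theta\|_0/n$ (Miolane and Montanari, 2021). The rate is therefore set by the sparsity of the solution.
- Since $\varrho/(e^\varrho-1)>1-\varrho/2$, we have $\varrho>2(1-m)$. For very sparse solutions $\varrho\sim\log(1/m)$, whereas the exponent of SAGA stays below one.
- For least squares the condition number is $\varkappa=\big(\frac{1+\sqrt m}{1-\sqrt m}\big)^2$, and $\varrho\sim8/\sqrt\varkappa$ as $m\to1$. So the accelerated order $\sqrt\varkappa\log(1/\epsilon)$ is necessary for all streaming algorithms.

### 3.4 The phase transition

**Corollary 3 (Basis pursuit).** *Consider (2) in case (B), and suppose that $\varsigma>0$ or $\delta<\delta_{DT}(\varepsilon)$. With $\varphi$ the standard normal density, put*
$$\beta=\frac2{3\delta\sqrt\pi}\,\mathbb E\Big[\varphi\Big(\frac{\gamma-\Theta}a\Big)+\varphi\Big(\frac{\gamma+\Theta}a\Big)\Big].$$
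*Then $\mathcal E(k)\sim a^2/(\beta k)^2$ as $k\to\infty$. The lower bound of Theorem 3 is asymptotic to $4a^2/(\beta k)^2$.*

The other side of the curve is known. If $\varsigma=0$ and $\delta>\delta_{DT}(\varepsilon)$, then $\hat\theta=\theta^*$ with high probability (Amelunxen et al., 2014), and AMP has error $O((\delta_{DT}/\delta)^k)$ (Donoho et al., 2009; Bayati and Montanari, 2011). The pass complexity thus jumps at the curve from $O(\log(1/\epsilon))$ to order $\epsilon^{-1/2}$.

## 4 Conclusion and future work

We have found the optimal convergence curve of memory-limited algorithms for Gaussian regularized regression, and located the transition from linear to sublinear rates. Our limits take $n\to\infty$ before $k\to\infty$. Correlated designs and non-convex regularizers are not treated. Theorem 1 also needs a fixed partition. Theorem 3 removes this need for SAGA, but we do not cover arbitrary algorithms that reshuffle single rows between passes.

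## A Proofs

### A.1 Technical lemmas

**Normal form.** Let $d=p+1$ and $A=[X,\,-\xi/(\varsigma\sqrt n)]$, with an independent Gaussian last column if $\varsigma=0$. The entries of $A$ are independent $N(0,1/n)$. To $\theta$ we attach $h=(\theta-\theta^*,\,\varsigma\sqrt n)/a$, so that $Ah=(X\theta-y)/a$. Let $\hat h$ be attached to $\hat\theta$.

For a Lipschitz *denoiser* $\tilde\eta:\mathbb R\to\mathbb R$ and $w\in\mathbb R^d$, let $f(w)$ be attached to $(\tilde\eta(\theta_j^*+aw_j))_{j\le p}$. The default is $\tilde\eta=\eta$. Put $u_b=-r_b/a$, and let the first $p$ coordinates of $w_b$ be $(s_b-\nu_b\theta^*)/a$. Algorithm 1 becomes
$$h=f(w),\quad w=\sum_bw_b;\qquad u_b\leftarrow A_bh+\omega u_b,\qquad w_b\leftarrow\nu_bh-A_b^Tu_b.\tag{9}$$
The calibrated start is $u_b=0$, $w_b=\sqrt{\nu_b}z_b$, now with $z_b\in\mathbb R^d$. Over any fixed number of refreshes all these vectors have norm $O_P(1)$.

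The *reference run* $h^0,h^1,\dots$ begins from a calibrated start that is independent of everything else. It obtains $h^{k+1}$ by refreshing all blocks at $h^k$.

We say that $w$ has *level* $\tau$ if the empirical law of $(\theta_j^*,w_j)_{j\le p}$ converges weakly, in probability, to that of $(\Theta,\tau Z)$. When $\tilde\eta$ is used at level $\tau$, $\omega$ means $\delta^{-1}\mathbb E\,\tilde\eta'(\Theta+a\tau Z)$. At level $0$ we only use a constant denoiser.

**Innovations.** Suppose that $A_b$ is queried by right products $A_bh$ and left products $A_b^Tu$. Let $V$ and $U$ be the spans of the right and left directions used so far.

A right query $h$ adds the unit direction $\mathsf v$ along $P_V^\perp h$. If this projection is zero, a fixed rule picks a unit vector $\mathsf v\perp V$. A left query adds a direction $\mathsf u\perp U$ in the same way. The respective *innovations* are
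$$\zeta=P_U^\perp A_b\mathsf v+P_U\zeta',\qquad g=-P_V^\perp A_b^T\mathsf u+P_Vg',$$
where the *fillers* $\zeta',g'$ are new independent standard Gaussian vectors. Each answer is determined by the query, its innovation and the past.

If $A_b$ is Gaussian and the seed of the query strategy is independent of it, then $P_U^\perp A_bP_V^\perp$ stays Gaussian given the past. The innovations are then independent standard Gaussian vectors, independent of the seed.

**Fresh runs.** Let $D(\mathbf Z\mid\mathcal F)$ be the expected Kullback–Leibler divergence of the conditional law of $\mathbf Z$ from the standard Gaussian law. It obeys the chain rule and increases with $\mathcal F$. It does not change when variables independent of $(\mathbf Z,\mathcal F)$ are added to $\mathcal F$.

Suppose that each block has already been queried, with spans $V_b,U_b$ of dimension $o(n)$. Let $\mathcal F$ determine these spans and the answers on them. Now make a bounded number of refreshes (9). We call this run *fresh given $\mathcal F$* if the list $\mathbf Z$ of its starting vectors $z_b$ and its innovations satisfies $D(\mathbf Z\mid\mathcal F)=o(n)$. With no earlier queries and trivial $\mathcal F$, every run is fresh.

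In Lemmas 1–3 the run is fresh. Let $\mathcal U_b=U_b+A_bV_b$. Let $\mathcal V$ be an $\mathcal F$-measurable subspace of dimension $o(n)$ that contains every $V_b+A_b^TU_b$. We write $v\equiv v'$ mod $\mathcal V$ if $\operatorname{dist}(v-v',\mathcal V)=o_P(1)$.

Let $\mathbb P_0$ be the law under which $\mathbf Z$ is standard Gaussian and independent of $\mathcal F$. The entropy inequality
$$\mathbb P(E)\le\frac{D(\mathbf Z\mid\mathcal F)+\log2}{\log(1/\mathbb P_0(E))}$$
shows that events with $\mathbb P_0(E)\le e^{-cn}$ have vanishing probability. In particular, all innovations have norm $O_P(1)$, and the right innovations of block $b$ satisfy
$$\langle\zeta_j,\zeta_{j'}\rangle=\nu_b\mathbf 1\{j=j'\}+o_P(1),\qquad\|P_{\mathcal U_b}\zeta_j\|=o_P(1).\tag{10}$$
Summing over the directions that the run adds in block $b$, define
$$\mathsf H_bh=\sum_j\langle\mathsf v_j,h\rangle\zeta_j,\qquad\mathsf G_bu=\sum_i\langle\mathsf u_i,u\rangle g_i.$$
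A star denotes the adjoint.

**Lemma 1.** *For the queries $h$ and $u$ that the run makes to block $b$,*
$$A_bh\equiv\mathsf H_bh-\mathsf G_b^*h\ \text{ mod }\mathcal U_b,\qquad A_b^Tu\equiv\mathsf H_b^*u-\mathsf G_bu\ \text{ mod }\mathcal V.$$

*Proof.* Let $U$ be the left span when $\mathsf v_j$ is added. If $\mathsf u_i$ came earlier, then $\langle\mathsf u_i,A_b\mathsf v_j\rangle=-\langle g_i,\mathsf v_j\rangle$. Hence
$$A_b\mathsf v_j=P_U^\perp\zeta_j+P_{U_b}A_b\mathsf v_j-\sum_{i\text{ earlier}}\langle g_i,\mathsf v_j\rangle\mathsf u_i.$$
The vector $P_U\zeta_j$, and the numbers $\langle g_i,\mathsf v_j\rangle$ for later $i$, are projections of fillers on independent subspaces of dimension $o(n)$. They are therefore $o_P(1)$. This proves the first relation for $h=\mathsf v_j$.

For bounded $h\in V_b$ we have $A_bh\in\mathcal U_b$ and $\mathsf H_bh=0$, and $\mathsf G_b^*h=o_P(1)$ for the same reason. Linearity gives the first relation in general. The second is symmetric. ∎

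**Lemma 2.** *Let $g_1,\dots,g_L$ list all left innovations and starting vectors. Suppose that $w$ has level $\tau$ and that $w\equiv\sum_ic_ig_i$ mod $\mathcal V$. Here $w$ and $c$ may be arbitrarily dependent on the $g_i$, with $\|w\|$ and the Euclidean length $|c|$ of order $O_P(1)$. Then*
$$\langle g_i,f(w)\rangle=\omega c_i+o_P(1).$$
*If $\tilde\eta=\eta$ and $\tau=1$, then also $|c|\le1+o_P(1)$ and*
$$\operatorname{dist}(f(w),\mathcal V)^2\ge\phi(|c|^2)-o_P(1).$$

*Proof.* We may take $w=\bar w+\sum_ic_ig_i$ with $\bar w\in\mathcal V$ and $\|\bar w\|,|c|\le C$. Write $F(\vartheta,t)=(\tilde\eta(\vartheta+at)-\vartheta)/a$ and $s=|c|$. For bounded Lipschitz $\chi$, consider
$$\langle g_i,f(w)\rangle,\qquad\operatorname{dist}(f(w),\mathcal V),\qquad\frac1p\sum_{j\le p}\chi(\theta_j^*,w_j).$$

Fix $(\bar w,c)$ and work under $\mathbb P_0$, given $\mathcal F$. Each quantity is within any fixed $\epsilon$ of its mean, except with exponentially small probability. For the last two this is Gaussian concentration. For the first, $\langle g_i,f(\bar w)\rangle$ is Gaussian with variance $O(1/n)$, and Bernstein's inequality applies to $\langle g_i,f(w)-f(\bar w)\rangle$.

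The means are Lipschitz in $(\bar w,c)$, and so are the quantities when the $\|g_i\|$ are bounded. The pairs $(\bar w,c)$ have an $\epsilon$-net of size $e^{o(n)}$. The concentration is therefore uniform, and by the entropy inequality it also holds with high probability under $\mathbb P$.

The mean of the first quantity is $0$ if $s=0$, and otherwise
$$\frac{c_i}s\cdot\frac1n\sum_{j\le p}\mathbb E\big[ZF(\theta_j^*,\bar w_j+sZ)\big].$$
The covariance of $f(w)$ is diagonal with bounded entries, and $\dim\mathcal V=o(n)$. The second quantity has variance $O(1/n)$, so its squared mean is at least
$$\frac1n\sum_{j\le p}\operatorname{Var}F(\theta_j^*,\bar w_j+sZ)-o(1).$$
In both displays the summands are bounded continuous functions of $(\theta_j^*,\bar w_j,s)$.

It remains to identify the limits. Pass to a subsequence on which the convergences above are almost sure, for a countable determining family of $\chi$, and fix an outcome. Along any further subsequence on which they converge, let $s$ denote the limit of $|c|$ and let $(\Theta,W)$ have the limiting empirical law of $(\theta_j^*,\bar w_j)$. Such subsequences exist by tightness.

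The third quantity and the level assumption show that $(\Theta,W+sZ)$ has the law of $(\Theta,\tau Z)$. Dividing characteristic functions, we find that $s\le\tau$ and that $W\sim N(0,\tau^2-s^2)$ is independent of $\Theta$. The first sum therefore tends to $s\omega$, by integration by parts. For $\tilde\eta=\eta$ and $\tau=1$, the second tends to $\phi(s^2)$ by (5). ∎

Call a table *consistent* if, for every $b$, $u_b$ is zero or a left query of the run, and $w_b\equiv\mathsf G_bu_b+\sigma_bz_b$ mod $\mathcal V$ for a constant $\sigma_b$. The calibrated start is consistent.

**Lemma 3.** *Suppose the table is consistent and $w$ has level $\tau$. Refresh any set of blocks at $h=f(w)$. Their new entries satisfy*
$$u_b^+\equiv\mathsf H_bh\ \text{ mod }\mathcal U_b,\qquad w_b^+\equiv\mathsf G_bu_b^+\ \text{ mod }\mathcal V.$$
*In particular the table stays consistent.*

*Proof.* The coefficient in $w$ of an innovation $g_i$ of block $b$ is $\langle\mathsf u_i,u_b\rangle$. Lemma 2 gives $\mathsf G_b^*h=\omega P_{U_b}^\perp u_b+o_P(1)$, and the first claim follows from Lemma 1.

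By (10), it follows that $\mathsf H_b^*u_b^+=\nu_bP_{V_b}^\perp h+o_P(1)$. Lemma 1 now gives the second claim. ∎

For $h$ attached to $\theta$, put $\Psi(h)=\frac\gamma{na^2}\sum_j\psi(\theta_j)$. Let $\Psi_*=\frac\gamma{\delta a^2}\mathbb E\,\psi(\eta(\Theta+aZ))$.

**Lemma 4.** *Consider finitely many executions of (9) on the same $A$, from independent calibrated starts. Every $w$ has level $1$, and every iterate satisfies $\|h\|\to1$ and $\Psi(h)\to\Psi_*$ in probability. The iterates $h,h'$ of two tables satisfy*
$$\tfrac12\|h-h'\|^2=\phi\Big(\sum_b\nu_b\Delta_b\Big)+o_P(1).\tag{11}$$
*If the two entries for block $b$ are distinct and at least one is a starting entry, then $\Delta_b=1$. If they were last refreshed at $h_b,h_b'$, then $\Delta_b=\frac12\|h_b-h_b'\|^2$, and in that case $\|u_b\|^2\to\nu_b$ and $\|u_b-u_b'\|^2=2\nu_b\Delta_b+o_P(1)$. A shared starting entry has $\Delta_b=0$.*

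*Proof.* Treat the executions as one run, with trivial $\mathcal F$ and zero subspaces. We show by induction that $w=\sum_ic_ig_i+o_P(1)$, where the coefficients belonging to block $b$ have squared length $\nu_b+o_P(1)$. This holds at the start.

Given this representation, the law of large numbers and (4) give level $1$ and the limits of $\|h\|$ and $\Psi(h)$. That law is uniform over bounded $c$, because $c$ has fixed dimension. Lemma 3 and (10) then give $\|u_b^+\|^2=\nu_b\|h\|^2+o_P(1)$, which continues the induction.

In the same way, $\frac12\|h-h'\|^2=\phi(\frac12|c-c'|^2)+o_P(1)$. If both entries were refreshed, block $b$ contributes $\|u_b-u_b'\|^2=\nu_b\|h_b-h_b'\|^2+o_P(1)$ to $|c-c'|^2$. The coefficients of a starting entry are orthogonal to those of every other entry. ∎

The next proof uses Gordon's inequality in the following form (Gordon, 1988; Thrampoulidis et al., 2015). For compact $\mathcal S$, continuous $\Psi$, real $t$, and independent standard Gaussian $\zeta\in\mathbb R^n$, $g\in\mathbb R^d$,
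$$\mathbb P\Big(\min_{\mathcal S}\{\|Ah\|+\Psi(h)\}<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\{\|\zeta\|\|h\|-\langle g,h\rangle+\Psi(h)\}\le t\Big).$$

**Lemma 5.** *For every $\epsilon>0$ and every sufficiently large fixed $k$, the reference run satisfies $\|h^k-\hat h\|\le\epsilon$ with high probability.*

*Proof.* We work on the hyperplane of attached vectors. Put $\kappa=1-\omega$, $J(h)=\|Ah\|+\Psi(h)$ and $J_*=\kappa+\Psi_*$.

Let $u^k$ stack the entries $u_b$ computed at $h^k$. Then $Ah^k=\kappa u^k+\omega(u^k-u^{k-1})$. By Lemma 4, $\|u^k\|\to1$, and $\frac12\|u^k-u^{k-1}\|^2$ tends to the $k$th iterate of $\phi$ at $1$. These iterates decrease to zero. Hence $\|Ah^k\|\le\kappa+\epsilon_k+o_P(1)$ with $\epsilon_k\to0$, and $J(h^k)\le J_*+\epsilon_k+o_P(1)$.

If $\kappa>0$, then $\hat h$ minimizes $\kappa/2+\|Ah\|^2/(2\kappa)+\Psi(h)$, which dominates $J$. If $\kappa=0$, then $\delta<1$, so the least singular value of $X$ is bounded below with high probability. Some feasible point then lies within $C\|Ah^k\|$ of $h^k$, and $\Psi$ is Lipschitz. In both cases, comparison with $h^k$ gives $J(\hat h)\le J_*+C\epsilon_k+o_P(1)$.

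Now fix $s>0$ with $s\ne1$. Let $f=f(g)$ and
$$B(h)=\Psi(h)-\Psi(f)-\langle g-f,h-f\rangle.$$
This is a sum of nonnegative coordinate terms, because $f$ is the proximal point of $g$. We have $\|f\|\to1$, $\langle g,f\rangle\to\omega$ and $\Psi(f)\to\Psi_*$. So, uniformly on $\|h\|=s$,
$$\|\zeta\|\|h\|-\langle g,h\rangle+\Psi(h)=J_*+\frac{\|h-sf\|^2}{2s}+B(h)+o_P(1).$$

With high probability the two middle terms sum to at least a constant $c(s)>0$.

- In case (A), the last coordinate gives $\|h-sf\|\ge|1-s|\varsigma/a$.
- In case (B), a positive fraction of coordinates have $|\theta_j^*|\ge c$ and $|\theta_j^*+ag_j|\le\gamma/2$. There $f_j=-\theta_j^*/a$. Each such coordinate contributes at least $\frac1n\big[\frac{(h_j-sf_j)^2}{2s}+\frac\gamma{2a}|h_j-f_j|\big]\ge c'(s)/n$.

Apply Gordon's inequality on the spheres $s=1\pm\epsilon$. For a small $c>0$, with high probability the convex set $\{J\le J_*+c\}$ misses both spheres. For large $k$ it contains $\hat h$ and $h^k$, and $\|h^k\|\to1$. It therefore lies between the spheres, and by the parallelogram law its diameter is at most $4\sqrt\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

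### A.2 The lower bound

Consider a block algorithm with a fixed schedule. Let $\Pi_t$ consist of its seed and its notes after step $t$. Let $S=o(n^2)$ bound the total length of the notes. Given $t$, let $\ell_b$ be the last step up to $t$ at which block $b$ was chosen, with $\ell_b=0$ if there is none.

The notes can reveal a great deal about the products that the reference run will request. To absorb this information, each block first rehearses the reference run against simulated copies of the other blocks.

**Lemma 6.** *Fix $k$ and $t$. There are preliminary queries with spans $V_b,U_b$ of dimension $o(n)$, and a $\sigma$-field $\mathcal F\supseteq\sigma(\Pi_t)$, such that the reference run up to $h^{k+1}$ is fresh given $\mathcal F$. Each $V_b$ is a function of $A_b$, $\Pi_{\ell_b}$ and an independent seed $\Upsilon_b$. If $\ell_b=0$, then $V_b=0$.*

*Proof.* **1. One block.** Fix $b$ and write $\Pi=\Pi_{\ell_b}$. Given the algorithm's seed, the event that the notes take a particular value is an intersection of events that each concern one block. The blocks are therefore independent given $\Pi$.

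Let $z$ be the starting vectors of the reference run, and let $\Xi=(A_{-b},z)$, where $A_{-b}$ denotes the other blocks. Put $R=\lceil\sqrt S\rceil=o(n)$. Use $\Upsilon_b$ to draw independent copies $\Xi^1,\dots,\Xi^R$ from the law of $\Xi$ given $\Pi$. Let $\Upsilon_b$ also supply the fillers of block $b$.

Execute the reference run on $(A_b,\Xi^1)$, then on $(A_b,\Xi^2)$, and so on. This is a single query strategy for $A_b$. Let $\mathbf Z^r$ list its innovations during the $r$th execution.

If $A_b$ were Gaussian given $\Pi$, these lists would be standard Gaussian and independent of the copies. The chain rule and data processing give
$$\sum_{r\le R}D(\mathbf Z^r\mid\mathbf Z^{<r},\Xi^{\le r},\Pi)\le D(\mathbf Z^{\le R}\mid\Xi^{\le R},\Pi)\le I(A_b;\Pi)\le S.$$
Choose a deterministic $r$ whose term is at most $S/R$. If $\ell_b=0$, all terms vanish and we take $r=1$.

The first $r-1$ executions are the preliminary queries to block $b$. Their spans have dimension at most $R(k+1)$. The spans and answers are determined by $\mathcal P_b=(\mathbf Z^{<r},\Xi^{<r})$.

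Given $\Pi$, $A_b$, $\Xi^{<r}$ and the fillers, the true $\Xi$ has the same law as $\Xi^r$. So the innovations $\mathbf Z_b$ of block $b$ in the true reference run satisfy
$$D(\mathbf Z_b\mid\mathcal P_b,\Pi_{\ell_b},A_{-b},z)\le S/R.\tag{12}$$

**2. All blocks.** Make this construction for each $b$, with independent seeds, and let $\mathcal F=\sigma(\Pi_t,\mathcal P_1,\dots,\mathcal P_N)$. The vectors $z$ are independent of $\mathcal F$. Expand $D(\mathbf Z\mid\mathcal F)$ by the chain rule, in the order of the reference run.

The term of an innovation of block $b$ is conditioned on $\mathcal F$, $z$ and all earlier innovations. These are functions of
$$\mathcal P_b,\quad\Pi_{\ell_b},\quad A_{-b},\quad z,\quad(\Upsilon_{b'})_{b'\ne b},\quad\text{and the earlier innovations of block }b.$$
Indeed, block $b$ is not read between steps $\ell_b+1$ and $t$, so $\Pi_t$ is determined by $\Pi_{\ell_b}$ and $A_{-b}$. The other $\mathcal P_{b'}$ are then determined with the help of their seeds. Finally, the run so far can be replayed from $A_{-b}$, $z$ and the earlier answers of block $b$.

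Enlarge the conditioning to the displayed list. Then drop $(\Upsilon_{b'})_{b'\ne b}$, which is independent of $\mathbf Z_b$ and the rest of the list. The resulting terms of block $b$ sum to the left side of (12). Hence $D(\mathbf Z\mid\mathcal F)\le NS/R=o(n)$. ∎

**Lemma 7.** *For every $k\ge0$, every block algorithm with a fixed schedule, every $t\ge1$, and every $\Pi_t$-measurable subspace $\mathcal W$ of dimension $o(n)$,*
$$\operatorname{dist}(h^k,\mathcal W)^2\ge x_t-o_P(1).$$

*Proof.* We use induction on $k$, over all algorithms and all $t$ at once. For $k=0$, the starting vectors are independent of $\Pi_t$, and Lemma 2 gives the bound $\phi(1)\ge x_t$.

Assume the claim for $k$. Apply Lemma 6, and put $\mathcal V=\mathcal W+\sum_b(V_b+A_b^TU_b)$. Let $e_b$ be the entries of recursion (7) after step $t$. We first show that
$$\operatorname{dist}(h^k,V_b)^2\ge e_b-o_P(1).\tag{13}$$

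If $\ell_b=0$, this follows from $\|h^k\|\to1$. Otherwise modify the algorithm by adding $\Upsilon_b$ to its seed. At step $\ell_b$, let it compute $V_b$ and also write an orthonormal basis matrix of $V_b$, to relative accuracy $\epsilon$ in operator norm. By a volume bound on nets, this takes $O(n\dim V_b\log(3/\epsilon))=o(n^2)$ bits.

The modification is again a block algorithm. The span $\mathcal W'$ of the written columns satisfies $\operatorname{dist}(h^k,\mathcal W')\le\operatorname{dist}(h^k,V_b)+\epsilon\|h^k\|$. Since $e_b=x_{\ell_b}$ and $\epsilon$ is arbitrary, the induction hypothesis gives (13).

By Lemma 4, each $w$ in the reference run has level $1$. This is a property of the run itself and does not involve $\mathcal F$. We may therefore apply Lemma 3 at each refresh, now relative to $\mathcal F$. It gives
$$u_b^k\equiv\mathsf H_bh^k\ \text{ mod }\mathcal U_b,\qquad h^{k+1}=f(w)\ \text{ with }\ w\equiv\sum_b\mathsf G_bu_b^k\ \text{ mod }\mathcal V.$$
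By (10), the coefficient vector $c$ of this $w$ satisfies
$$|c|^2=\sum_b\operatorname{dist}(u_b^k,U_b)^2\ge\sum_b\operatorname{dist}(u_b^k,\mathcal U_b)^2=\sum_b\nu_b\operatorname{dist}(h^k,V_b)^2+o_P(1).$$
Since $\mathcal W\subseteq\mathcal V$, Lemma 2, (13) and the monotonicity of $\phi$ give
$$\operatorname{dist}(h^{k+1},\mathcal W)^2\ge\phi\Big(\sum_b\nu_be_b\Big)-o_P(1)=x_t-o_P(1).\qquad∎$$

**Proof of Theorem 1.** For a fixed schedule, let $\mathcal W$ be spanned by the vector attached to the output. Combine Lemmas 7 and 5, and let $k$ grow.

An adaptive algorithm has at most $N^T$ possible schedules. For each one, form the algorithm that follows this schedule and imitates the given algorithm as long as their choices agree. A union bound over these algorithms finishes the proof. ∎

### A.3 The upper bound

**Proof of Theorem 2.** (a) Execute Algorithm 1 from a calibrated start. Begin with $e_b=1$, and at each refresh of block $b$ set $e_b\leftarrow\phi(\sum_{b'}\nu_{b'}e_{b'})$. Write $\tilde x=\phi(\sum_b\nu_be_b)$ for the current value.

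By (11) and induction on the number $j$ of refreshes, the current iterate satisfies $\frac12\|h-h^k\|^2\to\tilde x$ for every $k\ge j$. Two executions from independent starts likewise satisfy $\frac12\|h-h'\|^2\to\tilde x$. For the average $\bar h$ of $K$ executions we get
$$\|\bar h-h^k\|^2=\frac1K\sum_r\|h_{(r)}-h^k\|^2-\frac1{2K^2}\sum_{r,r'}\|h_{(r)}-h_{(r')}\|^2\to\Big(1+\frac1K\Big)\tilde x.$$
By Lemma 5, the same limit holds with $\hat h$ in place of $h^k$.

Whenever a block is chosen, refresh it many times in succession. This iterates the contraction in (7), so the final $\tilde x$ can be made arbitrarily close to $x_T$. Then take $K$ large.

The algorithm composes a bounded number of maps whose Lipschitz constants are $O_P(1)$. Rounding stored coordinates to multiples of $1/n$ therefore changes the output by $o_P(1)$, and $O(n\log n)$ bits suffice.

(b) Start from $\theta=0$ and $r=0$, and refresh all blocks. In normal form this is the zero table with the constant denoiser $\tilde\eta=0$. Continue with full refreshes, each costing one pass. By Lemma 3 and the proof of Lemma 4, a denoiser $\tilde\eta$ takes level $\tau$ to the level $\tau_+$ given by
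$$a^2\tau_+^2=\varsigma^2+\delta^{-1}\mathbb E\big(\tilde\eta(\Theta+a\tau Z)-\Theta\big)^2.$$
These refreshes do not use $\theta^*$.

We claim that at each $\tau\ge1$ some denoiser has $\tau_+<\tau$. For $\tilde\eta=\mathrm{prox}_{\tau\gamma\psi}$, the error inside the expectation is $\mathrm{prox}_{\tau Q}(0)$, where $Q(e)=\gamma\psi(\Theta+e)-aZe$. For convex $Q$, the ratio $|\mathrm{prox}_{\tau Q}(0)|/\tau$ is nonincreasing in $\tau$. So (4) gives $\tau_+\le\tau$.

This denoiser is not the posterior mean of $\Theta$. If $\psi=0$, linear shrinkage does better. If $\psi$ has a kink, the denoiser is constant on an interval without being constant, whereas the posterior mean is analytic. Lipschitz functions are dense in $L^2$, so the claim follows.

If the infimum of the reachable levels were at least $1$, the claim at that infimum and continuity in $\tau$ would yield a smaller reachable level. So some level $\tau_0<1$ is reached in finitely many passes.

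Now add $a\sqrt{\nu_b(1-\tau_0^2)}\,z_b$ to each $s_b$. The table is consistent, and the coefficients of block $b$ have squared length $\nu_b+o_P(1)$. The proof of Lemma 4 applies from this point on, with $\Delta_b\le2+o_P(1)$ for these entries.

The iterates of $\phi$ at $2$ decrease to zero. A fixed number of full refreshes with $\eta$ therefore brings every $\Delta_b$, measured against a sufficiently late reference table, below $1$. The induction in (a) now holds as an upper bound, and $K=1$ gives the result. ∎

### A.4 SAGA

**Proof of Theorem 3.** We approximate SAGA by a block algorithm. Split the $kn$ steps into $L$ epochs of $\epsilon n$ steps, with $\epsilon=k/L$ and lengths rounded to integers.

**1. A frozen scheme.** Write $\Delta^t=\mu[(\rho-r_i)x_i+X^Tr/n]$. A SAGA step is
$$\theta^{t+1}=\theta^t+\Delta^t-\tfrac{\mu\lambda'}n\,\pi,\qquad\pi\in\partial\psi(\theta^{t+1}).$$
Define $(\bar\theta^t,\bar r^t)$ with the same indices and the same start. Let $\tilde\theta$ be the value of $\bar\theta$ at the beginning of the current epoch, and let $\check\theta=\mathrm{prox}_{\epsilon\psi}(\tilde\theta)$. The frozen scheme evaluates $\rho$ at $\tilde\theta$, and replaces $\pi$ by $\bar\pi=(\tilde\theta-\check\theta)/\epsilon\in\partial\psi(\check\theta)$.

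Condition on data with $\|X\|_{op},\|y\|\le C$. The constants below do not depend on $n$ or $\epsilon$. Since $\psi$ is Lipschitz, $\pi$ and $\bar\pi$ are bounded and $\|\check\theta-\tilde\theta\|\le C\epsilon$.

Given the past, an increment of $\bar\theta$ has mean of norm at most $C(1+\|\tilde\theta\|)/n$ and second moment at most $C(1+\|\tilde\theta\|^2+\|\bar r\|^2)/n$. The expected increase of $\|\bar r\|^2$ obeys the latter bound too. Gronwall's inequality bounds the second moments of $\bar\theta^t$ and $\bar r^t$, and summing over one epoch gives $\mathbb E\|\bar\theta^t-\tilde\theta\|^2\le C\epsilon$.

Put $e^t=\theta^t-\bar\theta^t$. Monotonicity of $\partial\psi$ gives $\langle\pi-\bar\pi,e^{t+1}\rangle\ge-C\|\check\theta-\bar\theta^{t+1}\|$. Hence
$$\|e^{t+1}\|^2\le\|e^t+\Delta^t-\bar\Delta^t\|^2+\tfrac Cn\|\check\theta-\bar\theta^{t+1}\|.$$
Given the past, $\Delta^t-\bar\Delta^t$ has mean $\frac\mu nX^TX(\tilde\theta-\theta^t)$. Its second moment, and the expected increase of $\|r-\bar r\|^2$, are at most $\frac Cn(\|\theta^t-\tilde\theta\|^2+\|r^t-\bar r^t\|^2)$.

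So $E_t=\mathbb E(\|e^t\|^2+\|r^t-\bar r^t\|^2)$ satisfies $E_{t+1}\le(1+C/n)E_t+C\sqrt\epsilon/n$. Therefore $E_{kn}\le C\sqrt\epsilon$.

**2. The blocks.** Now condition on the indices. Group the rows by the set $I$ of epochs in which they are drawn. This gives $2^L$ blocks with limiting weights $q^{|I|}(1-q)^{L-|I|}$, where $q=1-e^{-\epsilon}$.

In each epoch, read the blocks whose rows are drawn in it. Each one writes its contribution to $\sum_t\bar\Delta^t$, together with $\bar r_b$ and $X_b^T\bar r_b$. The contributions of the other blocks are multiples of vectors already written. Rounding is harmless as before, so the frozen scheme is a block algorithm.

Let $v_l$ be the value of $\sum_b\nu_be_b$ after epoch $l$. This sum moves by at most $q$ during an epoch, so the entries written in epoch $l$ equal $\phi(v_{l-1})+O(q)$. Among the rows last drawn in any given earlier epoch, or not yet drawn, a fraction $q$ is drawn in epoch $l$. Hence
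$$v_l=v_{l-1}+q\big(\phi(v_{l-1})-v_{l-1}\big)+O(q^2).$$
This is an Euler scheme for (8), so $v_L\to v(k)$ as $L\to\infty$. Theorem 1 bounds the error of the frozen scheme below by $a^2\phi(v_L)-o_P(1)$. Step 1 and Markov's inequality complete the proof as $L\to\infty$. ∎

### A.5 Proof of corollaries

**Proof of Corollary 1.** Take $N$ equal consecutive blocks. Theorem 1 gives $\mathcal E(k)\ge a^2x_{kN}$. The proof of Theorem 2(a), with one refresh per visit, gives a streaming algorithm and the bound $\mathcal E(k)\le a^2\tilde x_{kN+1}$. Here
$$x_t=\phi\Big(\frac1N\sum_{j=0}^{N-1}x_{t-j}\Big),\qquad\tilde x_t=\phi\Big(\frac1N\sum_{j=1}^N\tilde x_{t-j}\Big),$$
and both sequences equal $1$ for $t\le0$.

Since $\phi$ is Lipschitz, (3) has a unique solution, which is Lipschitz on $[0,\infty)$. Its values at $t/N$ satisfy both recursions up to $O(1/N)$. By the discrete Gronwall inequality, both bounds tend to $a^2x(k)$ as $N\to\infty$. The blind bound follows in the same way from the proof of Theorem 2(b). ∎

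**Lemma 8.** *In case (B), the equations (4) have a solution if $\lambda>0$, or $\varsigma>0$, or $\delta<\delta_{DT}(\varepsilon)$.*

*Proof.* Put $t=1/a$ and $\alpha=\gamma/a$, and let $\eta_\alpha$ be soft thresholding at $\alpha$. The equations become
$$\tfrac1\delta\,\mathbb P(|t\Theta+Z|>\alpha)+\frac{\lambda t}\alpha=1,\qquad \mathcal R:=\varsigma^2t^2+\tfrac1\delta\,\mathbb E\big(\eta_\alpha(t\Theta+Z)-t\Theta\big)^2=1.$$
The left side of the first decreases strictly in $\alpha$, from above $1$ to $0$. It defines a continuous $\alpha(t)>0$ for $t\ge0$. At $t=0$ we have $\mathcal R=\mathbb E[(|Z|-\alpha)^2\mid|Z|>\alpha]<1$.

Take $t\to\infty$ along a sequence with $\alpha(t)\to\alpha_\infty\in[0,\infty]$. If $\lambda>0$, then $\alpha_\infty=\infty$. If $\alpha_\infty=\infty$ or $\varsigma>0$, then $\mathcal R\to\infty$. Otherwise
$$\delta\mathcal R\to\varepsilon(1+\alpha_\infty^2)+(1-\varepsilon)\mathbb E(|Z|-\alpha_\infty)_+^2\ge\delta_{DT}(\varepsilon)>\delta.$$
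So $\mathcal R=1$ at some $t>0$. ∎

**Proof of Corollaries 2 and 3.** For $\psi=0$, (4) holds with $a^2=\varsigma^2\delta/(\delta-1)$ and $\gamma=\lambda\delta/(\delta-1)$, and $\phi(x)=x/\delta$.

For $\psi=|\cdot|$ we have $\eta'\in\{0,1\}$, so $m=\omega=1-\lambda/\gamma$. Put $W=\Theta/a+Z$, $W'=\Theta/a+Z'$ and $\alpha=\gamma/a$. By (6),
$$m-\phi'(x)=\delta^{-1}\,\mathbb P(|W|>\alpha\ge|W'|).$$
The half difference $(W-W')/2\sim N(0,x/2)$ is independent of the midpoint. As $x\to0$, each boundary point $\pm\alpha$ therefore contributes, to first order, the density of $W$ at that point times $\mathbb E(W-W')_+=\sqrt{x/\pi}$. Integrating gives
$$\phi(x)=mx-(\beta+o(1))\,x^{3/2}.\tag{14}$$
In all these models $\phi(x)\ge cx$ on $[0,1]$.

The function $x(k)$ is positive, and it is nonincreasing as a limit of the sequences $x_t$. Its limit is a fixed point of $\phi$, hence zero. Set $\varrho=0$ if $m=1$, and define
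$$Y(k)=\int_0^1x(k-s)\,ds,\qquad M(k)=\int_0^1x(k-s)\,\Gamma(s)\,ds,\qquad\Gamma(s)=m\int_s^1e^{\varrho(u-s)}\,du.$$
Since $\Gamma(0)=1$, $\Gamma(1)=0$ and $\Gamma'=-m-\varrho\Gamma$, we get
$$M'=-\varrho M-\big(mY-\phi(Y)\big).$$
Also $cY\le x\le Y$ and $cx\le M\le CY$, so $x$, $Y$ and $M$ are comparable.

If $m<1$, then $M\le Ce^{-\varrho k}$ and $(\log M)'=-\varrho-O(\sqrt M)$. The correction is integrable, so $x(k)\asymp e^{-\varrho k}$. The same argument applied to (8) gives $v(k)\asymp e^{-(1-m)k}$. With Corollary 1 and Theorem 3, this proves Corollary 2.

If $m=1$, then $\Gamma(s)=1-s$ and $x/2\le M\le x/2+(Y-x)$. By (14), $x/Y\to1$, so $2M\sim x\sim Y$. Hence the derivative of $(2M)^{-1/2}$ tends to $\beta$, and $x(k)\sim(\beta k)^{-2}$. Likewise the derivative of $v^{-1/2}$ tends to $\beta/2$, so $\phi(v(k))\sim4(\beta k)^{-2}$. Together with Lemma 8, this proves Corollary 3. ∎

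## References

- A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. *ICML*, 2015.
- A. Agarwal, S. Negahban and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.
- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
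- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014a.
- A. Defazio, T. Caetano and J. Domke. Finito: a faster, permutable incremental gradient method for big data problems. *ICML*, 2014b.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
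- R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. *STOC*, 1989.
- A. Manoel, F. Krzakala, E. Tramel and L. Zdeborová. Swept approximate message passing for sparse estimation. *ICML*, 2015.
- L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.
- F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
- C. Qu, Y. Li and H. Xu. SAGA and restricted strong convexity. arXiv:1702.05683, 2017.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
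- V. Roulet, N. Boumal and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference*, 2020.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- E. Sharon, S. Litsyn and J. Goldberger. Efficient serial message-passing schedules for LDPC decoding. *IEEE Trans. Inf. Theory*, 2007.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
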